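\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\textbf{Loss-Parameterized Fisher Width\\ from a Square-Root Formula}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher width of the Euclidean ball is the mean length of a standard
Gaussian vector in the Fisher metric. For population logistic regression
with Gaussian inputs and a noiseless teacher $u_\star$, Ky proved that
the teacher-aligned ray maximizes this width at each loss below
$\log2$, that gradient flow approaches the ray at explicit rates, and
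that, for $d\geq2$,
\[
    \frac{w_F(B_2^d;\theta(t))}{\sqrt{L(\theta(t))}}
    \longrightarrow
    \frac{\sqrt6}{\pi}\,\E[\chi_{d-1}].
\]

We give a short, self-contained proof of all three statements, with the
same hypotheses and constants. Writing the logistic distribution as a
Gaussian with random variance $V$ turns the loss into
\[
    L(\theta)=\frac1{\sqrt{2\pi}}\,
    \E\Bigl[\sqrt{V+\|\theta\|_2^2}-\langle\theta,u_\star\rangle\Bigr],
    \qquad \E V=\frac{\pi^2}3.
\]
The Fisher matrix follows by differentiation, the extremal property by
subtraction, and all late-time limits from the convergence of one
bounded ratio to one.
\end{abstract}

\section{Introduction}

\subsection{Fisher Width in the Gaussian-Teacher Model}
\label{sec:model}

A model with Fisher matrix $G(\theta)$ assigns to a nonempty compact set
$T\subset\mathbb R^d$ the Fisher width \cite{KyWidth}
\[
    w_F(T;\theta)=\E\sup_{x\in T}\langle g,G(\theta)^{1/2}x\rangle,
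    \qquad g\sim N(0,I_d).
\]
For the unit ball this is $\E\|G(\theta)^{1/2}g\|_2$. Ky \cite{Ky}
determined how it relates to the loss during training in the following
model. Let $d\geq2$ and
\[
    X\sim N(0,I_d),\qquad
    Y=\operatorname{sign}\langle u_\star,X\rangle,\qquad
    \|u_\star\|_2=1.
\]
With $\ell(z)=\log(1+e^{-z})$, $\sigma(z)=(1+e^{-z})^{-1}$ and
$v=\sigma(1-\sigma)$, put
\begin{equation}
    L(\theta)=\E\,\ell(Y\langle\theta,X\rangle),
    \qquad
    G(\theta)=\E\bigl[v(\langle\theta,X\rangle)XX^\top\bigr].
    \label{eq:model}
\end{equation}
We describe a parameter by
\[
    \alpha=\langle\theta,u_\star\rangle,\qquad
    \beta=\|\theta-\alpha u_\star\|_2,\qquad
    r=\|\theta\|_2=\sqrt{\alpha^2+\beta^2}.
\]
Our $\beta$ is the $|\beta|$ of \cite{Ky}. The \emph{aligned branch} is
the ray $\{ru_\star:r\geq0\}$.

The main result of \cite{Ky} has three parts. At each loss below
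$\log2$, the aligned point has the least norm and the greatest Fisher
trace and ball width (Theorem~4.5 there). Every gradient-flow trajectory
has $\alpha\to\infty$ and $\beta\to0$, at exact rates (Theorem~4.10).
Along every such trajectory, $w_F(B_2^d;\theta)/\sqrt{L(\theta)}$ has
the limit displayed in the abstract (Corollary~4.13).

\subsection{The Loss as an Averaged Square Root}

The original proof works with Gaussian integrals of $\ell$ and its
derivatives. It estimates the loss, the drift of $\alpha$ and the two
Fisher eigenvalues separately. We instead integrate out $X$ exactly at
the start. Up to a linear term, $\ell(z)$ is half the mean distance from
$z$ to a logistic random variable. That variable is Gaussian with a
random variance $V$, and independent Gaussian variances add. The result
is
\[
    L(\theta)=\frac1{\sqrt{2\pi}}\,\E[R-\alpha],
    \qquad R=\sqrt{V+r^2}.
\]
The late-time behaviour can then be read from the identity
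\begin{equation}
    R-\alpha=\frac{V+\beta^2}{R+\alpha}.
    \label{eq:conjugate}
\end{equation}

\subsection{Contributions and Scope}

The argument is simplified in three places.

\begin{enumerate}
    \item \textbf{One formula for loss, gradient and Fisher matrix.}
    Proposition~\ref{prop:root} expresses them through $R$ and its first
    two derivatives. The logistic function is not used afterwards.

    \item \textbf{An exact misalignment penalty.}
    Theorem~\ref{thm:envelope} obtains the envelope from an identity,
    with no integration along a path in parameter space.

    \item \textbf{One limit for alignment, rates and width.}
    Theorem~\ref{thm:flow} and Corollary~\ref{cor:law} follow from
    $\alpha/R\to1$. The computation that gives the decay rate of $\beta$
    also proves $\beta\to0$, and the loss is evaluated directly on the
    trajectory.
\end{enumerate}

These three results contain Theorem~4.5, Theorem~4.10 and
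Corollary~4.13 of \cite{Ky} in full, and no result of that paper is
assumed. Its probe-stability bounds, near-branch expansions,
finite-sample estimates and experiments are separate from this chain and
are not treated here.

\subsection{Related Work}

\paragraph{Normal scale mixtures.}
The representation of the logistic law as a normal scale mixture is
classical \cite{AM,BKS,Stefanski}. We reprove it in
Lemma~\ref{lem:mixture}. The idea of using normal mixtures to evaluate
Gaussian averages of the logistic function appears in the numerical work
of Monahan and Stefanski \cite{MS}; see also \cite{Li}.

\paragraph{Logistic regression with Gaussian design.}
Kuchelmeister and van de Geer \cite{KvdG} split the loss into a
label-free term and a homogeneous misclassification term. The exact
penalty in \eqref{eq:penalty} is in substance the noiseless case of their
decomposition. Lin and Zhang \cite{LZ} compute the tangential gradient
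and prove directional convergence for spherically symmetric inputs. Chen
and Mazumdar \cite{CM} use Stein's identity to describe the population
gradient, and find Hessian eigenvalues of orders $r^{-1}$ and $r^{-3}$.

\paragraph{One-third scaling.}
Liu, Liu, Pehlevan and Gore \cite{Liu} obtain a $t^{-1/3}$ loss law for
softmax models under an aligned-student ansatz. K\"uhn, Thelge and
Rosenow \cite{KTR} analyse online softmax learning by boundary-layer
expansions. Their formulas for the loss and drift retain a bounded
residual variance, as the last two limits in \eqref{eq:limits} do.

\paragraph{Position of the present work.}
The theorems are Ky's, and the proof in \cite{Ky} is the only earlier
proof of the complete result known to us. From it we keep the
coordinates, the use of radial monotonicity, the argument that $\alpha$
diverges, and the device of differentiating $\alpha^3$ and comparing
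$\log\beta$ with $\alpha^2$. Our contribution is to base the analysis on
the square-root formula, which removes the estimates between those steps.

\section{Gaussian--Logistic Theory from a Scale Mixture}
\label{sec:theory}

We work in the model of Section~\ref{sec:model} and write
\[
    c=\frac1{\sqrt{2\pi}},\qquad m=\frac{\pi^2}3.
\]
A centered Gaussian with standard deviation $s$ has mean absolute value
$2cs$.

\subsection{Square-Root Representation and Fisher Geometry}

\begin{lemma}[Classical logistic scale mixture]
\label{lem:mixture}
Let $\xi_1,\xi_2,\ldots$ be exponential variables of mean one and let
$Z\sim N(0,1)$, all independent. Set $V=2\sum_{k\geq1}\xi_k/k^2$. Then
$\E V=m$, $\E V^{-1/2}<\infty$, and $S=\sqrt V\,Z$ has distribution
function $\sigma$.
\end{lemma}

\begin{proof}
The moment claims follow from $\sum k^{-2}=\pi^2/6$ and $V\geq2\xi_1$.
For real $s$,
\[
\begin{aligned}
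    \E e^{isS}=\E e^{-s^2V/2}
    &=\prod_{k\geq1}\Bigl(1+\frac{s^2}{k^2}\Bigr)^{-1}
    =\Gamma(1+is)\Gamma(1-is)\\
    &=\int_0^1\Bigl(\frac p{1-p}\Bigr)^{is}dp
    =\int_{\mathbb R}e^{isz}\,d\sigma(z).
\end{aligned}
\]
The last three equalities are the product formula for $\Gamma$, the beta
integral, and the substitution $p=\sigma(z)$. The two characteristic
functions therefore agree.
\end{proof}

\begin{proposition}[Square-root formula]
\label{prop:root}
Let $\theta=ru$ with $r\geq0$ and $\|u\|_2=1$, and set
\[
    R=\sqrt{V+r^2},\qquad
    a(r)=c\,\E\frac V{R^3},\qquad
    b(r)=c\,\E\frac1R.
\]
Then
\begin{align}
    L(\theta)&=c\,\E[R-\alpha],\label{eq:root}\\
    \nabla L(\theta)&=b(r)\theta-cu_\star,\label{eq:gradient}\\
    G(\theta)=\nabla^2L(\theta)
    &=a(r)uu^\top+b(r)(I-uu^\top).\label{eq:fisher}
\end{align}
\end{proposition}

\begin{proof}
Take $(V,Z)$ independent of $X$. By Lemma~\ref{lem:mixture},
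\[
    \ell(z)=\int_z^\infty(1-\sigma(s))\,ds
    =\E(S-z)_+
    =\tfrac12\E|S-z|-\tfrac12z.
\]
Since $S$ is symmetric, $\E|S-z|$ is even in $z$, so the label drops out
of that term:
\[
    L(\theta)=\tfrac12\E|S-\langle\theta,X\rangle|
    -\tfrac12\E[Y\langle\theta,X\rangle].
\]
Given $V$, the variable $S-\langle\theta,X\rangle$ is $N(0,R^2)$, so the
first term is $c\,\E R$. The part of $X$ orthogonal to $u_\star$ is
centered and independent of $Y$, so
$\E[Y\langle\theta,X\rangle]=\alpha\E|\langle u_\star,X\rangle|=2c\alpha$.
This proves \eqref{eq:root}.

The derivatives
\[
    \nabla_\theta R=\frac\theta R,\qquad
    \nabla_\theta^2R=\frac IR-\frac{\theta\theta^\top}{R^3}
    =\frac V{R^3}uu^\top+\frac1R(I-uu^\top)
\]
have norms at most $1$ and $V^{-1/2}$, so \eqref{eq:root} can be
differentiated twice under the expectation. Finally, $\nabla^2L=G$ by
\eqref{eq:model}, because $\ell''=v$ is bounded and even.
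\end{proof}

Comparing \eqref{eq:fisher} with \eqref{eq:model} shows that
$a(r)=\E[Z^2v(rZ)]$ and $b(r)=\E[v(rZ)]$, so our notation agrees with
\cite{Ky}. By \eqref{eq:fisher},
\begin{equation}
    \Tr G(\theta)=a(r)+(d-1)b(r),\qquad
    w_F(B_2^d;\theta)=\E\sqrt{a(r)Z^2+b(r)\chi_{d-1}^2},
    \label{eq:width}
\end{equation}
where $\chi_{d-1}$ is the length of a standard Gaussian vector in
$\mathbb R^{d-1}$ independent of $Z$. Since $R$ increases strictly with
$r$, both quantities are strictly decreasing functions of $r$ alone.

\subsection{The Aligned Envelope}

On the aligned branch, \eqref{eq:root} and \eqref{eq:conjugate} give
\[
    L_\star(r):=L(ru_\star)=c\,\E\frac V{R+r}.
\]
This function is continuous and strictly decreasing. It starts at
$L(0)=\log2$ and is at most $cm/(2r)$. Hence it has an inverse on
$(0,\log2]$.

\begin{theorem}[Aligned envelope with exact penalty]
\label{thm:envelope}
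If $L(\theta)<\log2$, then $\alpha>0$ and
\begin{equation}
    L(\theta)-L_\star(r)=\frac{c\beta^2}{r+\alpha}
    \geq\frac12b(r)\beta^2.
    \label{eq:penalty}
\end{equation}
Moreover, with $r_L=L_\star^{-1}(L(\theta))$,
\begin{equation}
    r\geq r_L,\qquad
    \Tr G(\theta)\leq\Tr G(r_Lu_\star),\qquad
    w_F(B_2^d;\theta)\leq w_F(B_2^d;r_Lu_\star).
    \label{eq:envelope}
\end{equation}
Each inequality in \eqref{eq:penalty} and \eqref{eq:envelope} is an
equality exactly when $\beta=0$.
\end{theorem}

\begin{proof}
Since $R\geq\sqrt V$, formula \eqref{eq:root} gives
$L(\theta)\geq\log2-c\alpha$, so $\alpha>0$. It also gives
\[
    L(\theta)-L_\star(r)=c(r-\alpha)=\frac{c\beta^2}{r+\alpha}.
\]
Since $R>r$, we have $b(r)<c/r\leq2c/(r+\alpha)$. This proves
\eqref{eq:penalty} and its equality case. In particular
$L_\star(r_L)\geq L_\star(r)$, with equality exactly when $\beta=0$. The
remaining claims hold because $L_\star$ and the two functions in
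\eqref{eq:width} decrease strictly.
\end{proof}

\subsection{Dynamical Selection and Its Rates}

The Hessian of $L$ is bounded, so the flow $\dot\theta=-\nabla L(\theta)$
has a unique solution for all $t\geq0$ from any starting point. Taking
the components of \eqref{eq:gradient} along $u_\star$ and orthogonal to
it gives
\begin{equation}
    \dot\alpha=c\,\E\frac{R-\alpha}R>0,
    \qquad
    \beta(t)=\beta(0)\exp\Bigl(-\int_0^tb(r(s))\,ds\Bigr).
    \label{eq:flow}
\end{equation}

\begin{theorem}[Selection of the aligned branch]
\label{thm:flow}
From every starting point, as $t\to\infty$,
\[
    \alpha\to\infty,\qquad
    \beta\to0,\qquad
    \frac\alpha r\to1,\qquad
    \frac{\alpha^3}t\to\frac{\pi^2}{2\sqrt{2\pi}}.
\]
If $\beta(0)\neq0$, then also
\[
    \frac{\log\beta}{\alpha^2}\to-\frac3{\pi^2},
    \qquad\text{and hence}\qquad
    -\log\beta\asymp t^{2/3}.
\]
\end{theorem}

\begin{proof}
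By \eqref{eq:flow}, $\alpha$ increases and $\beta$ decreases to a limit
$\beta_\infty\geq0$. The drift $\dot\alpha$ is a positive continuous
function of $(\alpha,\beta)$. A finite limit for $\alpha$ would thus give
$\dot\alpha$ a positive limit, which is impossible. So
$\alpha\to\infty$, and $\alpha/r\to1$.

Put $q=\alpha/R$ and $M=m+\beta_\infty^2$. Once $\alpha>0$ we have
$0<q<1$, and $q\to1$ for each value of $V$. Using \eqref{eq:conjugate} in
the last two lines, we get
\begin{equation}
\begin{aligned}
    \alpha\,b(r)&=c\,\E[q]&&\longrightarrow c,\\
    \alpha^3a(r)&=c\,\E[Vq^3]&&\longrightarrow cm,\\
    \alpha\,L(\theta)&=c\,\E\Bigl[(V+\beta^2)\frac q{1+q}\Bigr]
        &&\longrightarrow\frac{cM}2,\\
    \alpha^2\dot\alpha&=c\,\E\Bigl[(V+\beta^2)\frac{q^2}{1+q}\Bigr]
        &&\longrightarrow\frac{cM}2,
\end{aligned}
\label{eq:limits}
\end{equation}
since all four integrands are dominated by $1+V+\beta(0)^2$.

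If $\beta(0)\neq0$, then $\beta$ stays positive and
\[
    \frac{(\log\beta)'}{(\alpha^2)'}
    =-\frac{\alpha\,b(r)}{2\alpha^2\dot\alpha}
    \longrightarrow-\frac1M.
\]
L'Hospital's rule, in the form that requires only the denominator to
diverge, gives $(\log\beta)/\alpha^2\to-1/M$. This limit is negative, so
$\beta_\infty=0$. If $\beta(0)=0$, then $\beta_\infty=0$ by
\eqref{eq:flow}. In both cases $M=m=\pi^2/3$, which identifies the
constant for $\beta$. The last line of \eqref{eq:limits} now reads
$(\alpha^3)'\to3cm/2=\pi^2/(2\sqrt{2\pi})$, and integration gives the
rate for $\alpha$.
\end{proof}

\subsection{The Asymptotic Fisher-Width Law}

\begin{corollary}[Fisher width along gradient flow]
\label{cor:law}
For $d\geq2$ and every gradient-flow trajectory,
\[
    \frac{w_F(B_2^d;\theta(t))}{\sqrt{L(\theta(t))}}
    \longrightarrow\frac{\sqrt6}\pi\,\E[\chi_{d-1}].
\]
In addition, $L(\theta(t))\asymp t^{-1/3}$ and
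$w_F(B_2^d;\theta(t))\asymp t^{-1/6}$.
\end{corollary}

\begin{proof}
By \eqref{eq:limits} with $M=m$, we have $\alpha\,a(r)\to0$,
$\alpha\,b(r)\to c$ and $\alpha L(\theta)\to cm/2$. Dominated convergence
in \eqref{eq:width} gives
\[
    \sqrt\alpha\,w_F(B_2^d;\theta)
    =\E\sqrt{\alpha\,a(r)Z^2+\alpha\,b(r)\chi_{d-1}^2}
    \longrightarrow\sqrt c\;\E[\chi_{d-1}].
\]
Divide by $\sqrt{\alpha L(\theta)}$ and note that
$\sqrt{2/m}=\sqrt6/\pi$. The two time rates follow from
$\alpha\asymp t^{1/3}$.
\end{proof}

\section{Discussion and Conclusion}

\paragraph{What is simplified.}
Table~\ref{tab:comparison} compares the two proofs. The one added
ingredient is Lemma~\ref{lem:mixture}, whose proof is a single
computation of a characteristic function. After it, the dynamics use
only differentiation of a square root, dominated convergence and
L'Hospital's rule. The aligned asymptotics of
\cite[Proposition~4.12]{Ky} are no longer an input. They follow from
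\eqref{eq:limits} for the trajectory started at $0$, which traverses the
whole aligned branch.

\begin{table}[htbp]
\centering
\small
\caption{Steps of the original proof and their replacements.}
\label{tab:comparison}
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.29\textwidth}}
\toprule
Step & Proof in \cite{Ky} & Present proof\\
\midrule
Gradient and Fisher matrix
& Two-variable margin law, Stein's identity, and a separate computation
of $G$
& Two derivatives of \eqref{eq:root}\\[3pt]
Penalty
& Integration of the gradient along a circular arc
& Subtraction in \eqref{eq:root}\\[3pt]
Asymptotics
& Four rescaled integrals, each with its own limiting integral
& The limit $q\to1$\\[3pt]
$\beta\to0$
& A growth bound on $r$ and divergence of $\int b$, before the rates
& Part of the rate computation\\[3pt]
Loss on the trajectory
& Lipschitz comparison with the aligned ray, using $\beta=o(1/\alpha)$
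& Third line of \eqref{eq:limits}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What the formula explains.}
The constants $\pi^2/(2\sqrt{2\pi})$, $3/\pi^2$ and $\sqrt6/\pi$ equal
$3cm/2$, $1/m$ and $\sqrt{2/m}$. All three therefore come from the
variance $m$ of the logistic law. Also, the first three limits in
\eqref{eq:limits} hold on any path with $\alpha\to\infty$ and
$\beta\to\beta_\infty<\infty$. On such a path the proof of
Corollary~\ref{cor:law} gives
\[
    \frac{w_F(B_2^d;\theta)}{\sqrt{L(\theta)}}
    \longrightarrow
    \sqrt{\frac{6}{\pi^2+3\beta_\infty^2}}\;\E[\chi_{d-1}].
\]
Convergence in direction thus does not determine the constant. Gradient
flow attains the largest of these values because its orthogonal
component itself tends to zero.

\paragraph{What is not addressed.}
As in \cite{Ky}, the theorems concern the population loss with isotropic
Gaussian inputs and noiseless labels. Formula \eqref{eq:root} depends on
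the projections of $X$ being Gaussian. We make no claim about other input
laws, empirical losses or nonlinear networks.

\end{document}
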